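\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mmse}{mmse}

\title{Multi-scale Lower Bounds and Optimal Guaranteed Risks\\
for the Margin Natarajan Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin Natarajan dimension measures, scale by scale, the capacity of a
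classifier with $C$ categories. Guermeur used it to bound the metric entropy
and the Rademacher complexity of the squashed margin functions. We determine
how far the latter bound can be improved. For every prescribed dependence of
the dimension on the scale, and every sample size $m$, we construct classifiers
whose Rademacher complexity is maximal up to a universal constant. This maximum
is the entropy integral of the binary theory plus a second term, governed by
the Shannon entropy of the distribution of the capacity over the scales.
Our findings include the following:
\begin{enumerate}
\item when the dimension grows as $\eps^{-2}$, the optimal rate is
$(\ln m+\sqrt{\ln C\,\ln m\,\ln\ln m})/\sqrt m$, for a fixed margin and
$\ln C\le\sqrt m$;
\item chaining with uniform covering numbers cannot reach this rate;
\item the squared logarithm in Guermeur's entropy bound is necessary when $C$
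is comparable to the inverse of the scale, even in dimension one.
\end{enumerate}
\end{abstract}

\section{Introduction}

A guaranteed risk for a margin multi-category classifier depends on the sample
size $m$, the number $C$ of categories and the margin parameter $\gamma$.
\citet{Gue20} made this dependence explicit by means of the margin Natarajan
dimension \citep{Gue07}. He bounded the metric entropy in terms of this
dimension, and then the Rademacher complexity by chaining. The bounds carry
logarithmic factors in $m$ and $C$, and his conclusion leaves open whether the
loss in $m$ can be avoided.

This article gives the best bound that the margin Natarajan dimension can
provide, up to a universal constant. It holds for all $m$, $C$ and $\gamma$, and
for an arbitrary dependence of the dimension on the scale. By analogy with the
theory of $\Psi$-dimensions \citep{BenCesHauLon95}, one might expect the binary
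rate multiplied by $\sqrt{\ln C}$. This is wrong when many scales contribute.
The factor $\ln C$ is the information carried by the category with the best
incorrect score, and the scales have to share that information. We construct
classifiers which share it in the most efficient way, and prove that no
classifier does better. The efficient allocation is heavy-tailed, which brings
an iterated logarithm into the optimal rate.

Section~\ref{sec:frame} fixes the framework and Section~\ref{sec:art} reviews
the available bounds. Section~\ref{sec:comb} presents the constructions and
their metric entropies. The main theorem is stated and compared with earlier
results in Section~\ref{sec:risk}, and Section~\ref{sec:concl} concludes.
The proofs are deferred to the appendices.

\section{Margin Multi-category Classifiers}\label{sec:frame}

We write $[n]=\{1,\dots,n\}$. The notation $A\lesssim B$ means $A\le KB$ for a
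universal constant $K$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
Suprema are assumed measurable.

\subsection{Theoretical Framework}

Let $\X$ be the description space and $[C]$, with $C\ge3$, the set of
categories. Let $\G$ be a uniformly bounded class of functions
$g=(g_k)_{k\in[C]}$ from $\X$ into $\mathbb R^C$. Its components may be
coupled, as are those of the support vector machines (SVMs) in \citet{Gue20}.

\begin{definition}[Margin functions]
For $g\in\G$ and $\gamma\in(0,1]$, set
\[
\rho_g(x,y)=\tfrac12\Big(g_y(x)-\max_{k\ne y}g_k(x)\Big),\qquad
\rho_{g,\gamma}=\min\{\gamma,\max\{0,\rho_g\}\}.
\]
These functions form the classes $\rho_\G$ and $\rho_{\G,\gamma}$. The smallest
$k\ne y$ maximizing $g_k(x)$ is called the \emph{rival} of $g$ at $(x,y)$.
\end{definition}

\begin{definition}[Margin Natarajan dimension, \citealp{Gue07,Gue20}]
A set $\{(x_i,y_i):i\in[n]\}$ is \emph{$\eps$-N-shattered} by $\rho_\G$ if there
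are biases $b_i\ge0$ and categories $c_i\ne y_i$ such that every
$s\in\{+,-\}^n$ is realized by some $g\in\G$, in the sense that
\[
\rho_g(x_i,y_i)-b_i\ge\eps\ \text{ if }s_i=+,\qquad
\rho_g(x_i,c_i)+b_i\ge\eps\ \text{ if }s_i=-.
\]
The largest cardinality of such a set is $\eps\text{-N-dim}(\rho_\G)$.
\end{definition}

A \emph{profile} is a nonincreasing function $d$ from $(0,\gamma]$ into the
positive integers. Our only assumption on the classifier is the following one.

\begin{hypothesis}\label{hyp}
For every $\eps\in(0,\gamma]$, $\eps\text{-N-dim}(\rho_\G)\le d(\eps)$.
\end{hypothesis}

\subsection{Guaranteed Risks}

Let $z_1,\dots,z_m$ be drawn independently from a distribution $P$ on
$\X\times[C]$, and let $P_m$ be their empirical measure. For the truncated hinge
loss, the margin risk and the empirical margin risk are
$L_\gamma(g)=1-P\rho_{g,\gamma}/\gamma$ and
$L_{\gamma,m}(g)=1-P_m\rho_{g,\gamma}/\gamma$. With independent uniform signs
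$\sigma_i$, put
\[
\Dev_m(\G)=\E\sup_{g\in\G}\big(L_\gamma(g)-L_{\gamma,m}(g)\big),\qquad
R_m(\rho_{\G,\gamma})=\E\sup_{g\in\G}\frac1m\sum_{i=1}^m
\sigma_i\rho_{g,\gamma}(z_i).
\]
By the bounded differences inequality, the first supremum is within
$\sqrt{\ln(2/\delta)/(2m)}$ of $\Dev_m(\G)$ with probability at least
$1-\delta$. Up to this term, $\Dev_m(\G)$ is thus the width of the narrowest
confidence interval which is uniform over $\G$. Symmetrization gives
\begin{equation}\label{eq:sym}
\gamma\Dev_m(\G)\le2R_m(\rho_{\G,\gamma}).
\end{equation}
Finally, $\M_2(\eps,\rho_{\G,\gamma},n)$ denotes the largest $\eps$-packing
number of $\rho_{\G,\gamma}$ in the empirical $L_2$-norm of $n$ points.

\section{State-of-the-Art Results}\label{sec:art}

\subsection{Bounds Based on the Margin Natarajan Dimension}

Under Hypothesis~\ref{hyp}, Lemma~8 in \citet{Gue20} gives
\begin{equation}\label{eq:oldent}
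\ln\M_2(\eps,\rho_{\G,\gamma},n)\lesssim d(\eps/28)\ln^2(C\gamma/\eps).
\end{equation}
Theorem~3 of the same article treats the polynomial profiles
$d(\eps)=\lfloor F\eps^{-p}\rfloor$, where $F$ may depend on $C$. The exponent
of the SVMs is $p=2$. With constants depending on $p$, that theorem reads
\begin{equation}\label{eq:oldrad}
R_m(\rho_{\G,\gamma})\lesssim
\begin{cases}
\gamma^{1-p/2}\sqrt{F/m}\,\ln C&\text{if }p<2,\\
\sqrt{F/m}\,\ln m\,\ln(Cm)&\text{if }p=2,\\
\big(\frac{\ln m}m\big)^{1/p}
\big(\gamma+\gamma^{1-p/2}\sqrt{F/\ln m}\,\ln(Cm)\big)&\text{if }p>2.
\end{cases}
\end{equation}

\subsection{Discussion}

For real-valued classes, \citet{RudVer06} bound the Rademacher complexity by
$m^{-1/2}$ times the integral of the square root of the fat-shattering
dimension. \citet{AloHanMorWak26} obtain the optimal rate at the optimal scale
when this dimension is known at a single scale. Neither result applies directly
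under Hypothesis~\ref{hyp}, because N-shattering prescribes the categories
$c_i$. The multi-class bounds of \citet{MusLauGue19} rest on a different
assumption, bearing on the component functions. Like \eqref{eq:oldrad}, they
bound the uniform entropy at each scale and sum the results.

As for lower bounds, labels which encode the function are a known way of
separating the Natarajan and Graph dimensions by a factor $\log_2C$
\citep{DanSabBenSha15}. Our constructions start from this idea and use the
rival as the label. Quasi-polynomial covering numbers are known for partial
concept classes \citep{AloHanHolMor21,Pab26}, and \citet{Aiy26} transfer them
to the fat-shattering dimension within a window of scales.
Theorem~\ref{thm:pack} below concerns packing numbers, with the dimension
bounded at every scale. Its use of short prefixes of random sequences is in
the spirit of \citet{Pab26}.

\section{Combinatorial Results}\label{sec:comb}

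Our classes are finite, and are specified by margins and rivals. Given
functions $v_\theta:\X\to[0,\gamma/2]$ and $c_\theta:\X\to[C-1]$, indexed by a
parameter $\theta$, define $g^\theta$ by
\begin{equation}\label{eq:scores}
g^\theta_C(x)=2v_\theta(x),\qquad g^\theta_{c_\theta(x)}(x)=0,\qquad
g^\theta_k(x)=-1\ \text{ for all other }k.
\end{equation}
Then $\rho_{g^\theta,\gamma}(x,C)=v_\theta(x)$.

\begin{lemma}\label{lem:scores}
If the margin functions of such a class $\eps$-N-shatter a set, then all $y_i$
equal $C$. The sign $+$ at $x_i$ requires $v_\theta(x_i)\ge b_i+\eps$. The sign
$-$ requires $v_\theta(x_i)\le b_i-\eps$ and $c_\theta(x_i)=c_i$.
\end{lemma}

\subsection{Constant Profiles}

For the ordinary Natarajan dimension $D$, packing numbers are at most
$(C/\eps)^{O(D)}$. The margin dimension admits no such bound.

\begin{theorem}\label{thm:pack}
For all $C\ge3$, $D\ge1$ and $\eps\le\gamma/16$, there are an integer $n$ and a
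class $\G$, of margin Natarajan dimension at most $D$ at every scale, such that
\[
\ln\M_2(\eps,\rho_{\G,\gamma},n)\gtrsim D\,\ln C\,\ln\min\{C,\gamma/\eps\}.
\]
\end{theorem}

Hence \eqref{eq:oldent} is optimal when $\ln C\asymp\ln(\gamma/\eps)$, whatever
scale is substituted for $\eps/28$.

\subsection{Arbitrary Profiles}

Throughout the rest of the article, for integers $t\ge0$,
\[
\eps_t=\gamma2^{-t/2},\quad D_t=d(\eps_t),\quad \Delta_t=D_t-D_{t-1},\quad
Q=\lfloor\log_2(C-1)\rfloor,
\]
with $D_{-1}=0$. The main construction is the following one.

\begin{example}[Prefix class]\label{ex}
Fix $N\ge0$, and let $t$ range over the indices $t\le N$ with $\Delta_t>0$.
The parameter $\theta$ consists of binary words
$(\theta_{t,k,1},\dots,\theta_{t,k,Q})$, one for each $t$ and $k\in[\Delta_t]$.
Put $\theta_{t,k,0}=0$. A description $x=(k_t,l_t)_t$ selects at each scale a
word $k_t\in[\Delta_t]$ and a position $l_t\ge0$, subject to $\sum_tl_t\le Q$.
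Set
\[
v_\theta(x)=\frac18\sum_t\eps_t\,\theta_{t,k_t,l_t}.
\]
The rival $c_\theta(x)$ is one plus the integer whose binary digits are the
concatenated prefixes $(\theta_{t,k_t,1},\dots,\theta_{t,k_t,l_t})$.
\end{example}

The ranges required in \eqref{eq:scores} are respected, since $2^Q\le C-1$ and
$\sum_{t\ge s}\eps_t<4\eps_s$. A word holds $Q$ bits but adds at most one to
the dimension, because the rival at a position discloses the earlier positions.

\begin{proposition}\label{prop:prefix}
The prefix class satisfies Hypothesis~\ref{hyp}. For every $t\le N$ with
$Q\Delta_t\le m$, it also satisfies
$\ln\M_2(\eps_t/32,\rho_{\G,\gamma},m)\ge Q\Delta_t/8$.
\end{proposition}

The factor $\ln C$ can thus be present in the uniform entropy at all scales.
However, each scale uses its own sample, whereas the Rademacher complexity
involves a single distribution.

\section{Guaranteed Risks}\label{sec:risk}

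\subsection{The Optimal Bound}

For a nonzero finite vector $a$ with nonnegative entries, let $|a|=\sum_ta_t$ and
\[
S(a)=\sum_t\sqrt{a_t},\qquad
\Ent(a)=\sum_{t:\,a_t>0}a_t\ln\frac{e|a|}{a_t},\qquad
\Phi(a)=S(a)+\sqrt{\Ent(a)\ln C}.
\]
Given a profile, put $a_t=\eps_t^2D_t$, $\Phi_N=\Phi(a_0,\dots,a_N)$ and
\[
\Theta=\min\Big\{\gamma,\ \inf_{N\ge0}
\Big(\eps_N+\frac{\Phi_N}{\sqrt m}\Big)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$, $C\ge3$, $\gamma\in(0,1]$, and let $d$ be any profile.
\begin{enumerate}
\item There are a finite class $\G$ satisfying Hypothesis~\ref{hyp} and a
distribution $P$ such that $\gamma\Dev_m(\G)\gtrsim\Theta$.
\item For every class $\G$ satisfying Hypothesis~\ref{hyp} and every $P$,
$R_m(\rho_{\G,\gamma})\lesssim\Theta$.
\end{enumerate}
By \eqref{eq:sym}, the worst-case values of $R_m(\rho_{\G,\gamma})$ and
$\gamma\Dev_m(\G)$ are therefore both of order $\Theta$.
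\end{theorem}

The term $S(a)$ discretizes the integral of \citet{RudVer06}, and carries no
factor in $C$. The categories act through $\Ent(a)=|a|(1+H)$, where $H$ is the
Shannon entropy of the probability vector $a/|a|$.

The lower bound draws the positions $l_t$ of Example~\ref{ex} at random.
Giving probability $\pi_l$ to position $l$ uses $\sum_ll\pi_l$ bits of the rival
on average, and produces a deviation proportional to $\sum_l\sqrt{\pi_l}$.
The best trade-off is $\pi_l\propto l^{-2}$, for which both sums are harmonic.
This is the origin of the logarithm in $\Ent(a)$.

The upper bound first reconstructs a margin function from its rivals at random
points and a short message. This step combines double sampling
\citep{VapChe71}, boosting \citep{FreSch97} and a one-sided approximation akin
to hypergraph containers \citep{BalMorSam15,SaxTho15}. We then chain with
mutual information \citep{AsaAbbVer18} along a Gaussian channel; see
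\citet{Zad26} for the role of this channel in chaining, and \citet{Oza80} for
its use as an auxiliary variable. The information drawn from a rival telescopes
over the scales, by the argument used for priority encoding \citep{Alb96}.
As a result, $\ln C$ is paid only once.

\subsection{Comparative Study}

\begin{corollary}\label{cor}
Let $d(\eps)=\lfloor F\eps^{-p}\rfloor$ with $p>0$ and $F\ge\gamma^p$. Suppose
that $\tau=\ln\frac{m\gamma^p}{F\ln C}\ge1$. Then, with constants depending only
on $p$,
\[
\sup_{\G,P}R_m(\rho_{\G,\gamma})\asymp
\begin{cases}
\gamma^{1-p/2}\sqrt{F\ln(C)/m}&\text{if }p<2,\\[2pt]
\sqrt{F/m}\,\Big(\tau+\sqrt{\ln(C)\,\tau\ln(e\tau)}\Big)&\text{if }p=2,\\[2pt]
\big(F\ln(C)/m\big)^{1/p}&\text{if }p>2,
\end{cases}
\]
where $\G$ ranges over the classes satisfying Hypothesis~\ref{hyp}.
\end{corollary}

These are the optimal forms of the three bounds in \eqref{eq:oldrad}.
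\citet{Gue20} also assumes polynomial fat-shattering dimensions for the
component classes, with a constant which does not enter \eqref{eq:oldrad}.
Our classes, being finite, meet this assumption.

For $p\ne2$, one scale dominates. For $p=2$, about $\tau$ scales contribute
equally. If $F$ and $\gamma$ are fixed and $\ln C\le\sqrt m$, the optimal rate is
\[
\frac{\ln m+\sqrt{\ln C\,\ln m\,\ln\ln m}}{\sqrt m},
\qquad\text{against}\qquad
\frac{\ln^2m+\ln C\,\ln m}{\sqrt m}\quad\text{in \eqref{eq:oldrad}}.
\]
The rate $\ln(m)/\sqrt m$, which holds for bounded $C$, thus persists exactly as
long as $C\le m^{O(1/\ln\ln m)}$. For $C=m$, it becomes
$\ln(m)\sqrt{\ln\ln m}/\sqrt m$.

No improvement of \eqref{eq:oldent} could have produced this result by the usual
chaining. Indeed, for $p=2$ we have $D_t\ge2D_{t-1}$, and so $\Delta_t\ge D_t/2$.
By Proposition~\ref{prop:prefix}, the uniform entropy of a single class is then
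$\gtrsim F\eps^{-2}\ln C$ on $\asymp\tau$ consecutive scales. Dudley's bound,
computed with the exact uniform covering numbers of this class, is
$\gtrsim\tau\sqrt{F\ln(C)/m}$. It exceeds the true rate by a factor of order at
least $\min\{\sqrt{\ln C},\sqrt{\tau/\ln(e\tau)}\}$, which is unbounded.

\section{Conclusions}\label{sec:concl}

Theorem~\ref{thm:main} identifies the narrowest uniform confidence interval for
the truncated hinge risk that follows from the margin Natarajan dimension.
Theorem~\ref{thm:pack} shows that the known entropy bound is tight when $C$ and
$\gamma/\eps$ are polynomially related. The gain on the risk comes from treating
the scales jointly. Our lower bounds are worst-case statements and use coupled
components, so that particular classifiers, including the SVMs, may enjoy better
rates. We have not optimized the constants, nor determined the exact entropy
when $C$ is much smaller than $\gamma/\eps$.

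\appendix

\section{Proofs of the Combinatorial Results}

We use the Varshamov--Gilbert bound: $\{0,1\}^n$ contains at least $e^{n/8}$
words at mutual Hamming distance at least $n/4$.

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
The margin $\rho_{g^\theta}(x,k)$ equals $v_\theta(x)$ for $k=C$, equals
$-v_\theta(x)$ for $k=c_\theta(x)$, and is at most $-1/2$ otherwise. The sign $+$
needs a margin of at least $b_i+\eps>0$, which forces $y_i=C$ and $b_i<1/2$. The
sign $-$ then needs $\rho_{g^\theta}(x_i,c_i)\ge\eps-b_i>-1/2$. This forces
$c_\theta(x_i)=c_i$ and $v_\theta(x_i)\le b_i-\eps$.
\end{proof}

\subsection{Constant Profiles}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
If $C\le2^{64}$, take $D$ descriptions, all margins in $\{0,\gamma/2\}^D$ and a
constant rival. The logarithm of the packing number is then at least $D/8$,
which suffices. Otherwise let $k=\lfloor Q/16\rfloor$ and
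$l=\min\{k,\lfloor\log_2(\gamma/\eps)\rfloor\}$, so that $4\le l\le k$.

For each unordered pair of distinct $a,b\in[k]$, draw a sequence
$\lambda^{ab}_1,\lambda^{ab}_2,\dots$ of uniform linear forms on
$\mathbb F_2^l$, all independent. For $w\ne0$, let $n_{ab}(w)$ be the first index
whose form does not vanish at $w$. For fixed $(a,w)$, these variables are
independent and geometric, with $\E(4/3)^{n_{ab}(w)}=2$. There are at most
$k2^l\le4^k$ pairs $(a,w)$, and $4^k2^k(3/4)^{8k}<1$. By Markov's inequality and
the union bound, we can fix the forms so that $\sum_{b\ne a}n_{ab}(w)\le8k$ for
all $a$ and all $w\ne0$.

Let $\X=[D]\times[k]\times\mathbb F_2^l$ and
$\theta\in(\mathbb F_2^l)^{D\times k}$. Consider $x=(j,a,w)$. If
$\theta_{j,a}=w$, set $v_\theta(x)=\gamma/2$ and $c_\theta(x)=1$. Otherwise set
$v_\theta(x)=0$, and let $c_\theta(x)$ encode the list of words
\[
\Big(\lambda^{ab}_i(\theta_{j,b}):1\le i\le n_{ab}(\theta_{j,a}-w)\Big),
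\qquad b\ne a.
\]
Flagging the last bit of each word and padding shows that there are at most
$4^{8k}\le C-1$ such lists. The encoding can thus be chosen injective.

A shattered set cannot contain two descriptions $(j,a,w)$ and $(j,b,w')$ with
the same $j$. If $a=b$, the pattern $(+,+)$ is impossible. If $a\ne b$, let
$\theta$ realize $(-,-)$. By symmetry, assume that
$i=n_{ab}(\theta_{j,b}-w')\le n_{ab}(\theta_{j,a}-w)$. By
Lemma~\ref{lem:scores}, any $\theta'$ realizing $(-,+)$ has the same rival as
$\theta$ at the first description. Therefore
$\lambda_i^{ab}(\theta'_{j,b})=\lambda_i^{ab}(\theta_{j,b})\ne\lambda_i^{ab}(w')$,
which contradicts $\theta'_{j,b}=w'$. The dimension is thus at most $D$ at
every scale.

At most $2^{Dk}2^{Dkl/4}\le2^{Dkl/2}$ parameters differ from a given one in fewer
than $Dk/4$ coordinates. A greedy choice hence gives at least $2^{Dkl/2}$
parameters which pairwise differ in at least $Dk/4$ coordinates. On the sample
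$\X\times\{C\}$, the squared distances between their margin functions are at
least $\gamma^22^{-l-3}\ge\eps^2$.
\end{proof}

\subsection{Arbitrary Profiles}\label{app:prefix}

\begin{proof}[Proof of Proposition~\ref{prop:prefix}]
Let $\eps\in(\eps_{s+1},\eps_s]$, and let $x_1,\dots,x_n$ be the descriptions of
an $\eps$-N-shattered set. Fix $i$. Let $\theta$ realize the pattern with all
signs $-$, and let $\theta'$ realize the pattern whose only $+$ is at $x_i$.
Then $v_{\theta'}(x_i)-v_\theta(x_i)\ge2\eps$, and the scales $t>s$ account for
less than $\eps_{s+1}/2$ of this difference. So $\theta$ and $\theta'$ differ on
the bit read by $x_i$ in some word of scale $t\le s$.

By Lemma~\ref{lem:scores}, $\theta$ and $\theta'$ have the same rivals at the
other descriptions, and thus agree on all the prefixes which these read. Hence
$x_i$ reads that word strictly further than every other $x_j$. A word has at most
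one such reader, so that $n\le\sum_{t\le s}\Delta_t=D_s\le d(\eps)$.

For the second claim, choose for each of the $Q\Delta_t$ bits of scale $t$ a
description which reads this bit and has $l_{t'}=0$ for $t'\ne t$. On these
descriptions, the functions $v_\theta$ fill the cube
$\{0,\eps_t/8\}^{Q\Delta_t}$. Form a sample of size $m$ containing each of them
at least $m/(2Q\Delta_t)$ times, and apply the Varshamov--Gilbert bound.
\end{proof}

We also need a variant, the \emph{plain class}. It is obtained from
Example~\ref{ex} by taking $l_t\in\{0,1\}$, dropping the constraint on
$\sum_tl_t$, and setting $c_\theta\equiv1$. It also satisfies
Hypothesis~\ref{hyp}. Indeed, for $\eps\in(\eps_{s+1},\eps_s]$, parameters
realizing different patterns must differ on a bit $\theta_{t,k,1}$ with
$t\le s$, whence $2^n\le2^{D_s}$.

\section{Lower Bound on the Confidence Interval}

\begin{lemma}\label{lem:ent}
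The function $\Ent$ is homogeneous of degree one and nondecreasing in each entry,
and $|a|\le\Ent(a)\le2S(a)^2$. If $a_t=\sum_{s\le t}2^{s-t}a'_s$ for
$0\le t\le N$, then $\Phi(a)\lesssim\Phi(a')$.
\end{lemma}

\begin{proof}
By Gibbs' inequality, $\Ent(a)$ is the minimum of $\sum_ta_t\ln(e/q_t)$ over
probability vectors $q$. This gives homogeneity, monotonicity and the lower
bound. The upper bound follows from $\ln(ey)\le2\sqrt y$ and $|a|\le S(a)^2$.
For the last claim, $\sqrt{a_t}\le\sum_{s\le t}2^{(s-t)/2}\sqrt{a'_s}$ gives
$S(a)\lesssim S(a')$. Since $|a|\le2|a'|$ and $a_{s+k}\ge2^{-k}a'_s$, we also have
\[
\Ent(a)\le\sum_{s:\,a'_s>0}\sum_{k\ge0}2^{-k}a'_s\ln\frac{e2^{k+1}|a'|}{a'_s}
\lesssim\Ent(a').\qedhere
\]
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Let $N\ge0$ be the least integer with $\Phi_N/\sqrt m\ge\eps_N$. Then
$\Theta\le\eps_0$ if $N=0$, and $\Theta\le2\eps_{N-1}$ otherwise. It therefore
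suffices to obtain $\gamma\Dev_m\gtrsim\eps_N$.

Put $a'_t=\eps_t^2\Delta_t$ for $t\le N$, and write $S'$, $\Ent'$ and $\Phi'$ for
the values of $S$, $\Ent$ and $\Phi$ at $a'$. Let
$\lambda=\min\{\eps_N/\Phi',m^{-1/2}\}$. By Lemma~\ref{lem:ent},
\begin{equation}\label{eq:lambda}
\lambda\Phi'\gtrsim\min\{\eps_N,\Phi_N/\sqrt m\}=\eps_N.
\end{equation}

\paragraph{A general estimate.}
Let $P$ be supported on $\X\times\{C\}$, and let $B_{t,k,l}$ be the event
$\{k_t=k,\ l_t=l\}$. The bits of $\theta$ are free, so that for both the prefix
class and the plain class,
\[
\gamma\Dev_m=\frac18\sum_t\sum_{k}\sum_{l\ge1}\eps_t\,
\E\big((P_m-P)(B_{t,k,l})\big)_+.
\]
A centered binomial variable $\xi$ of variance $V$ has $\E\xi^4\le V+3V^2$.
H\"older's inequality then gives $2\E\xi_+=\E|\xi|\ge V/\sqrt{1+3V}$. An event of
probability $\pi\le1/2$ thus has expected positive deviation
$\gtrsim\min\{\pi,\sqrt{\pi/m}\}$.

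Suppose that, for some set of pairs $(t,l)$, we have numbers $\pi_{t,l}$ with
\begin{equation}\label{eq:cond}
\frac{\pi_{t,l}}{2\Delta_t}\le P(B_{t,k,l})\le\frac12\ \text{ for all }k,
\qquad \frac{\pi_{t,l}}{a'_t}\gtrsim\frac1{\Phi'^2}.
\end{equation}
Summing over these pairs yields
\begin{equation}\label{eq:dev}
\gamma\Dev_m\gtrsim\sum_{t,l}
\min\Big\{\eps_t\pi_{t,l},\sqrt{a'_t\pi_{t,l}/m}\Big\}
\gtrsim\lambda\sum_{t,l}\sqrt{a'_t\pi_{t,l}}.
\end{equation}

\paragraph{The plain class.}
Take all $k_t$ and $l_t$ independent and uniform. Then \eqref{eq:cond} holds with
$\pi_{t,1}=1/2$, and $\gamma\Dev_m\gtrsim\lambda S'$. If $Q\le3$, then
$\Phi'\lesssim S'$ by Lemma~\ref{lem:ent}, and \eqref{eq:lambda} finishes the proof.

\paragraph{The prefix class.}
Suppose that $Q\ge4$. Let $q=\lfloor Q/4\rfloor\asymp\ln C$ and $p_t=a'_t/|a'|$.
Define
\[
\pi_{t,l}=\frac{q\,a'_t}{4\,l^2\Ent'}\quad\text{for }\lceil p_tq\rceil\le l\le2q,
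\qquad h_t=\sum_{l=\lceil p_tq\rceil}^{2q}\frac1l.
\]
Since $\sum_{l\ge l_0}l^{-2}\le2/l_0$, we have
$\sum_l\pi_{t,l}\le|a'|/(2\Ent')\le1/2$. Draw all $k_t$ and $l_t$ independently,
with $k_t$ uniform, $l_t=l$ with probability $\pi_{t,l}$, and $l_t=0$ with the
remaining probability. If $\sum_tl_t>Q$, reset all the $l_t$ to zero. This
defines $P$.

We have $h_t\le1+\ln(2/p_t)\le2\ln(e/p_t)$. Before the reset, therefore,
\[
\E\sum_tl_t=\frac q{4\Ent'}\sum_ta'_th_t\le\frac q2.
\]
Given $(k_t,l_t)$, the other positions thus sum to at most $2q$ with probability
at least $3/4$, and in that case there is no reset. Moreover,
$\pi_{t,l}/a'_t\ge1/(16q\Ent')$. Hence \eqref{eq:cond} holds.

It remains to bound $h_t$ from below. The terms with $q\le l\le2q$ give
$h_t\ge1/2$. From $\lceil p_tq\rceil\le2\max\{p_tq,1\}$ and $\ln y\le\sqrt y$, we
also get
\[
h_t\ge\ln\min\{1/p_t,q\}\ge\ln(1/p_t)-(p_tq)^{-1/2}.
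\]
Thus $3h_t\ge\ln(e/p_t)-(p_tq)^{-1/2}$, and
\[
\sum_{t,l}\sqrt{a'_t\pi_{t,l}}=\frac12\sqrt{\frac q{\Ent'}}\sum_ta'_th_t
\ge\frac16\sqrt{\frac q{\Ent'}}\Big(\Ent'-S'\sqrt{|a'|/q}\Big)
\ge\frac{\sqrt{q\Ent'}-S'}6.
\]
By \eqref{eq:dev}, the better of the two classes satisfies
\[
\gamma\Dev_m\gtrsim\lambda\max\big\{S',\sqrt{q\Ent'}-S'\big\}\gtrsim\lambda\Phi',
\]
and \eqref{eq:lambda} concludes.
\end{proof}

\section{Upper Bound on the Rademacher Complexity}

Fix a sample $z_i=(x_i,y_i)$, $i\in[m]$. Let $\mu$ be the uniform measure on
$[m]$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$.
The \emph{trace} of $g$ is the pair $f=(v,c)$, where $v_i=\rho_{g,\gamma}(z_i)$
and $c_i$ is the rival of $g$ at $z_i$. It suffices to bound
$\E\langle\sigma,v\rangle$ when the trace $f$ is an arbitrary function of the
sign vector $\sigma$. Let $\mathcal F$ be the finite range of this function.
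Entropies $H$ and mutual informations $I$ are in nats.

Put $\bar D_t=d(\eps_t/8)=D_{t+6}$, $\alpha=2^{-8}$ and $\kappa=2^{40}$. We
approximate $v$ from above by vectors $u\in(-\infty,\gamma]^m$. For $t\ge1$, let
\[
E_t(u,f)=\{i:\eps_t<u_i-v_i\le\eps_{t-1}\},\qquad
Z_t(u,f)=\{i:u_i-v_i<\tfrac34\eps_t\}.
\]
The aim is to lower $u$ by $\frac34\eps_t$ on most of $E_t$ and on almost none
of $Z_t$.

\subsection{Technical Lemmas}

For a nonempty family $\K$ of subsets of $[m]$ and a tuple $U$ of points of $[m]$,
let $\rk_\K(U)$ be the largest number of entries of $U$ lying in a single member
of $\K$.

\begin{lemma}\label{lem:rivals}
Fix $u$, $t$ and $f\in\mathcal F$ with $E_t(u,f)\neq\emptyset$. Let $\nu$ be
uniform on $E_t(u,f)$ and let $h=2^{10}\bar D_t$. For a tuple $T$ of points of
$E_t(u,f)$, define
\[
\K(T)=\big\{Z_t(u,f'):\ f'=(v',c')\in\mathcal F,\ \ i\in E_t(u,f')\text{ and }
c'_i=c_i\text{ for all }i\in T\big\}.
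\]
If $T\sim\nu^{\kappa\bar D_t}$, then with probability at least $63/64$,
\begin{equation}\label{eq:good}
\E_{U\sim\nu^h}\rk_{\K(T)}(U)\le\alpha h.
\end{equation}
\end{lemma}

The family $\K(T)$ contains $Z_t(u,f)$, and it depends on $f$ only through the
rivals on $T$.

\begin{proof}
Write $D=\bar D_t$ and $M=(\kappa+2)D$, and fix $i_1,\dots,i_M\in E_t(u,f)$. Call
$J\subset[M]$ \emph{realizable} if some $f'\in\mathcal F$ satisfies
$i_j\in Z_t(u,f')$ for $j\in J$, and both $i_j\in E_t(u,f')$ and
$c'_{i_j}=c_{i_j}$ for $j\notin J$.

For $i\in E_t(u,f)$, put $b_i=u_i-\frac78\eps_t>0$. Let $g'$ have trace $f'$. If
$i\in Z_t(u,f')$, then $v'_i>b_i+\eps_t/8>0$, and $\rho_{g'}(z_i)\ge v'_i$. If
$i\in E_t(u,f')$, then $v'_i<b_i-\eps_t/8<\gamma$, and
$\rho_{g'}(x_i,c'_i)\ge-v'_i$. Indeed, equality holds when $\rho_{g'}(z_i)\ge0$,
and otherwise the rival has the highest score \citep[see Remark~2 in][]{Gue20}.

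Consequently, a set of positions shattered by the realizable sets gives an
$(\eps_t/8)$-N-shattered set of examples. These examples are distinct, since two
copies of an example cannot take both patterns $(+,-)$ and $(-,+)$, whatever
their biases. The realizable sets thus have VC dimension at most $D$, and by the
Sauer--Shelah lemma there are at most $(eM/D)^D$ of them.

By exchangeability, $2D$ further points drawn from $\nu$ all lie in one member
of $\K(T)$ with probability at most $(eM/D)^D/\binom M{2D}$. The union bound gives
\[
\mathbb P\big(\rk_{\K(T)}(U)\ge2D\big)
\le\binom h{2D}\frac{(eM/D)^D}{\binom M{2D}}
\le\Big(\frac{e^3h^2}{DM}\Big)^D\le\frac\alpha{128}.
\]
By Markov's inequality, with probability at least $63/64$ the conditional
probability of this event given $T$ is at most $\alpha/2$. The expected rank is
then at most $2D+\alpha h/2=\alpha h$.
\end{proof}

\begin{lemma}\label{lem:container}
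Let $h\ge1$ and $\eta\in(0,1/2]$. There is a probability measure $\Lambda$ on the
subsets of $[m]$, depending only on $(\K,h,\eta)$, with the following property.
For every $Z\in\K$ and every probability measure $\nu\le\mu/\eta$ such that
$\E_{U\sim\nu^h}\rk_\K(U)\le\alpha h$,
\begin{equation}\label{eq:container}
\Lambda\big\{A:\ \nu(A)\le\tfrac1{32},\ \mu(Z\setminus A)\le\eta\big\}
\ge\exp\big(-Kh\ln^2(1/\eta)\big),
\end{equation}
where $K$ is universal.
\end{lemma}

\begin{proof}
For a tuple $U$, let $A(U)=\{i:\rk_\K(U,i)=\rk_\K(U)+1\}$. Let $\zeta$ be a
probability measure on $Z$. Draw $k$ uniformly from $\{0,\dots,h-1\}$, and let $U$
consist of $h-1$ points drawn from $\nu$ followed by $k$ points drawn from
$\zeta$, all independent.

Before any point from $\zeta$ is appended, the expected rank is at most
$\alpha h$. After $h$ such points, the rank is at least $h$. Telescoping over $k$
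gives $\E\zeta(A(U))\ge1-\alpha$.

Next, add to $U$ an $h$-th point drawn from $\nu$. The entries whose deletion
lowers the rank lie in every member of $\K$ attaining the rank. Among the $h$
entries drawn from $\nu$, their number is thus at most the rank of these $h$
entries. Exchangeability gives $\E\nu(A(U))\le\alpha$. By Markov's inequality,
with probability at least $1/2$,
\begin{equation}\label{eq:weak}
\nu(A(U))\le4\alpha\quad\text{and}\quad\zeta(A(U))\ge1-4\alpha.
\end{equation}
Let $\Lambda_0$ be the law of $A(U)$ when all the points are drawn from $\mu$
instead. If $\nu,\zeta\le B\mu$, then \eqref{eq:weak} has $\Lambda_0$-probability
at least $B^{-2h}/2$.

Let $L=\lceil2\log_2(1/\eta)\rceil$. Draw $A_1,\dots,A_L$ independently from
$\Lambda_0$, and let $A$ be the set of points lying in more than $L/2$ of them.
Define $\Lambda$ as the equal mixture of the law of $A$ and the point mass at
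$\emptyset$.

If $\mu(Z)\le\eta$, the empty set proves \eqref{eq:container}. Otherwise, give
$i\in Z$ the weight $4^{\#\{l'<l:\,i\notin A_{l'}\}}\mu(i)$ at step $l$, and let
$\zeta_l$ be the normalized weights. Then $\nu,\zeta_l\le B\mu$ with
$B=4^L/\eta$. With probability at least $(B^{-2h}/2)^L$, every $A_l$ satisfies
\eqref{eq:weak} for $\zeta=\zeta_l$. In that case $\nu(A)\le8\alpha=1/32$.
Moreover, each step multiplies the total weight by at most
$1+12\alpha\le\sqrt2$, and the weight of a point of $Z\setminus A$ is multiplied
overall by at least $2^L$. Hence $\mu(Z\setminus A)\le2^{-L/2}\le\eta$. Both $L$
and $\ln B$ are $\lesssim\ln(1/\eta)$, which proves \eqref{eq:container}.
\end{proof}

\subsection{Reconstruction from Random Rivals}

Let $i_1,i_2,\dots$ be drawn from $\mu$, independently of each other and of
$\sigma$. Write $Y^r=((i_k,c_{i_k}))_{k\le r}$. Given integers $J_t\ge0$, call a
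pair $(t,j)$ with $1\le t\le j$ \emph{near} if $j-t\le J_t$, and \emph{far}
otherwise. Put
\[
\beta_j=2\kappa\sum_{t:\,(t,j)\text{ near}}2^{j-t}\bar D_t,\qquad
r_n=\beta_1+\dots+\beta_n,\qquad K_0=172.
\]

\begin{lemma}\label{lem:recon}
For every $n\ge1$, there are a finite-valued message $\Pi$, computed from
$(f,Y^{r_n})$ and independent randomness, and a function $\hat v$ of
$(Y^{r_n},\Pi)$, such that $\E\|v-\hat v\|^2\le K_0\eps_n^2$ and
\[
\iota_n:=I(f;\Pi\mid Y^{r_n})\lesssim\sum_{t=1}^n\bar D_t
\Big((n-t+1)^3+(n-t)\ln(C)\,\mathbf 1_{\{n-t>J_t\}}\Big).
\]
\end{lemma}

\begin{proof}
Cut $Y^{r_n}$ into batches of sizes $\beta_1,\dots,\beta_n$, and start from
$u\equiv\gamma$. In round $j\in[n]$, we build a set $A_t$ for each $t\in[j]$,
using the same current $u$ for all $t$. Write $E_t=E_t(u,f)$ and $Z_t=Z_t(u,f)$,
let $\nu$ be uniform on $E_t$, and put
\[
\delta_{t,j}=\begin{cases}
\max\{4^{t-j},\,2\kappa\bar D_t/\beta_j\}&\text{if $(t,j)$ is near},\\
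4^{t-j}&\text{if $(t,j)$ is far}.\end{cases}
\]
To \emph{give up} means to send only a special symbol and to set $A_t=[m]$.
\begin{enumerate}
\item If $\mu(E_t)<\delta_{t,j}$, give up.
\item If $(t,j)$ is far, draw $T\sim\nu^{\kappa\bar D_t}$. If it is near, inspect
the first $2\kappa\bar D_t/\delta_{t,j}$ points of batch $j$; this number is an
integer not exceeding $\beta_j$. Let $T$ consist of the first $\kappa\bar D_t$ of
them which lie in $E_t$, and give up if there are too few.
\item If \eqref{eq:good} fails, give up. Otherwise take the measure $\Lambda$ of
Lemma~\ref{lem:container} for $\K(T)$, $h=2^{10}\bar D_t$ and
$\eta=4^{t-n}/2\le\mu(E_t)$. Draw $A_t$ from $\Lambda$ conditioned on the event
in \eqref{eq:container}, with $Z=Z_t$.
\item Send the positions of $T$ in the batch if $(t,j)$ is near, or $T$ with its
rivals if it is far. Then send $A_t$.
\end{enumerate}
At the end of the round, lower each $u_i$ by $\frac34\max\{\eps_t:i\notin A_t\}$,
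where $\max\emptyset=0$. Let $\Pi$ collect everything sent, and let $\hat v$ be
the final $u$.

\paragraph{Information.}
We compare $\Pi$ with a reference process which sees $Y^{r_n}$ but not $f$. For
each $(t,j)$, this process gives up with probability $1/2$. Otherwise it chooses
a uniform set of $\kappa\bar D_t$ inspected positions (near case), or
$\kappa\bar D_t$ uniform points with uniform rivals (far case). It then draws
$A_t$ from the corresponding $\Lambda$, or arbitrarily if the family $\K(T)$ is
empty. It can do so because the earlier messages determine $u$.

Given $f$, $Y^{r_n}$ and the earlier messages, the ratio of the true probability
of a message to its reference probability is at most
\[
2\exp\big(Kh\ln^2(1/\eta)\big)\times
\begin{cases}
(2e4^{j-t})^{\kappa\bar D_t}&\text{in the near case},\\
(C4^{j-t})^{\kappa\bar D_t}&\text{in the far case}.
\end{cases}
\]
The conditional mutual information is at most the expected log-likelihood ratio
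with respect to any such reference. Summing the logarithms over $t\le j\le n$
gives the bound on $\iota_n$.

\paragraph{Error from above.}
Let $e_j=\E\|(u-v)_+\|^2$ after round $j$, so that $e_0\le\eps_0^2$. Condition on
$f$ and on the first $j-1$ rounds, of which batch $j$ is independent. Suppose
that $\mu(E_t)\ge\delta_{t,j}$. By Chebyshev's inequality, Step~2 gives up with
probability at most $2/\kappa\le1/64$. If it does not, $T$ has law
$\nu^{\kappa\bar D_t}$. By Lemma~\ref{lem:rivals}, the total probability of giving
up is at most $1/32$, whence $\E\mu(A_t\cap E_t)\le\mu(E_t)/16$.

On $E_t$, the square of $u-v$ lies between $\eps_t^2$ and $2\eps_t^2$. The set
$A_t\cap E_t$ thus carries, in expectation, at most one eighth of its integral
over $E_t$. On $E_t\setminus A_t$, the update at least halves $(u-v)_+$, since
$\frac34\eps_t\ge\frac12\eps_{t-1}$. The scales abandoned in Step~1 contribute at
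most
\[
2\sum_{t\le j}\eps_t^2\delta_{t,j}
\le2\eps_j^2\Big(\sum_{t\le j}2^{t-j}+1\Big)\le6\eps_j^2,
\]
by the definition of $\beta_j$. Outside the sets $E_t$, we have $u-v\le\eps_j$.
Therefore $e_j\le\frac38e_{j-1}+7\eps_j^2$, and by induction $e_n\le28\eps_n^2$.

\paragraph{Error from below.}
A decrement $\frac34\eps_t$ can increase $(v_i-u_i)_+$ only if
$i\in Z_t\setminus A_t$. This set has measure at most $4^{t-n}$, and scale $t$ is
used in $n-t+1$ rounds. Hence
\[
\|(v-\hat v)_+\|\le\sum_{t\le n}(n-t+1)\,\eps_t\,2^{t-n}
\le\eps_n\sum_{k\ge0}(k+1)2^{-k/2}\le12\eps_n.
\]
The two squared errors add up to at most $172\eps_n^2$.
\end{proof}

\subsection{Chaining with a Shared Budget}

We use the following facts on the Gaussian channel \citep{GuoShaVer05}. Let $v$
be a random vector with finitely many values in a Euclidean space, and let
$W_s=sv+B_s$, where $B$ is an independent standard Brownian motion of that space.
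Then $W_s$ is a sufficient statistic of the path up to time $s$. The function
$\mmse(s)=\E\|v-\E[v\mid W_s]\|^2$ is continuous, nonincreasing and tends to
zero, and
\begin{equation}\label{eq:immse}
I(v;W_s)=\frac12\int_0^s\mmse(s')\,ds'.
\end{equation}

\begin{lemma}\label{lem:chain}
For every $N\ge1$,
\[
\E\langle\sigma,v\rangle\lesssim\eps_N+\frac1{\sqrt m}
\Bigg(\sum_{n=1}^N\eps_n\sqrt{\iota_n}
+\Big(\ln C\sum_{n=1}^N\eps_n^2r_n\Big)^{1/2}\Bigg).
\]
\end{lemma}

\begin{proof}
Take $B$ in $L_2(\mu)$, independent of everything else. Let $s_n$ be the least
$s\ge0$ with $\mmse(s)\le2K_0\eps_n^2$; in particular $s_0=0$. Put
$\W_n=(W_{s_0},\dots,W_{s_n})$ and $I_n=I(f;\W_n\mid\W_{n-1})$. By
\eqref{eq:immse} and the definition of $s_n$,
\begin{equation}\label{eq:In}
I_n\ge(s_n-s_{n-1})K_0\eps_n^2.
\end{equation}
Let $Y=Y^{r_n}$, and let $\Pi$ be the message of Lemma~\ref{lem:recon}. Given
$f$, the pair $(Y,\Pi)$ is independent of $W$. The chain rule thus gives
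\[
I_n=I(Y;\W_n\mid\W_{n-1})+I(\Pi;\W_n\mid\W_{n-1},Y)+I(f;\W_n\mid\W_{n-1},Y,\Pi).
\]
Denote the first term by $r_nq_n$. The second is at most
$I(\Pi;\W_n\mid Y)\le\iota_n$. To bound the third, apply \eqref{eq:immse}
conditionally on $(Y,\Pi)$, and compare the conditional mean with $\hat v$. This
term is then at most $\frac12(s_n-s_{n-1})K_0\eps_n^2$, hence at most $I_n/2$ by
\eqref{eq:In}. We obtain
\begin{equation}\label{eq:split}
I_n\le2\iota_n+2r_nq_n.
\end{equation}

Let $\psi(r,n)=H(Y^r\mid\W_n)/r$. It lies in $[\ln m,\ln m+\ln C]$, because the
points $i_k$ are independent of $\W_n$. Given $\W_n$, the entries of $Y^r$ are
exchangeable. The successive increments of their entropy are thus nonincreasing,
and so is $\psi(\cdot,n)$. With the convention $r_{N+1}=r_N$, it follows that
\[
q_n=\psi(r_n,n-1)-\psi(r_n,n)\le\psi(r_n,n-1)-\psi(r_{n+1},n).
\]
The right-hand side telescopes, which gives
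\begin{equation}\label{eq:budget}
\sum_{n=1}^Nq_n\le\ln C.
\end{equation}

Finally, let $\xi_n=\E[v\mid\W_n]-\E[v\mid\W_{n-1}]$. Then
$\E\|\xi_n\|^2\le\mmse(s_{n-1})\le4K_0\eps_n^2$. For a fixed vector $\xi$, we have
$\E e^{\lambda\langle\sigma,\xi\rangle}\le e^{\lambda^2\|\xi\|^2/(2m)}$. The
Donsker--Varadhan inequality, applied given $\W_n$, then yields for every
$\lambda>0$
\[
\lambda\,\E\langle\sigma,\xi_n\rangle\le I(\sigma;\W_n)
+\frac{\lambda^2}{2m}\E\|\xi_n\|^2,
\qquad\text{where}\quad I(\sigma;\W_n)=\sum_{k\le n}I_k.
\]
Optimize over $\lambda$ and sum over $n$. The constant vector $\E v$ contributes
nothing, and $v-\E[v\mid\W_N]$ contributes at most $\sqrt{2K_0}\,\eps_N$. Thus
\[
\E\langle\sigma,v\rangle
\lesssim\eps_N+\frac1{\sqrt m}\sum_{n\le N}\eps_n\sum_{k\le n}\sqrt{I_k}
\lesssim\eps_N+\frac1{\sqrt m}\sum_{k\le N}\eps_k\sqrt{I_k}.
\]
The lemma follows from \eqref{eq:split}, \eqref{eq:budget} and the
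Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Fix $N\ge1$. For $t\in[N]$, let $\bar a_t=\eps_t^2\bar D_t=64a_{t+6}$ and
$p_t=\bar a_t/|\bar a|$, and choose $J_t=\lceil2\log_2(1/p_t)\rceil$. Then
\[
\sum_{n\le N}\eps_n^2r_n\le2\sum_{j\le N}\eps_j^2\beta_j
\le4\kappa\sum_t\bar a_t(J_t+1)\lesssim\Ent(\bar a).
\]
Since $\sum_{k>J_t}2^{-k/2}\sqrt k\lesssim2^{-J_t/4}\le\sqrt{p_t}$,
Lemma~\ref{lem:recon} gives
\begin{align*}
\sum_{n\le N}\eps_n\sqrt{\iota_n}
&\lesssim\sum_t\sqrt{\bar a_t}\Big(\sum_{k\ge0}2^{-k/2}(k+1)^{3/2}
+\sqrt{\ln C}\sum_{k>J_t}2^{-k/2}\sqrt k\Big)\\
&\lesssim S(\bar a)+\sqrt{|\bar a|\ln C}.
\end{align*}
By Lemmas~\ref{lem:chain} and \ref{lem:ent},
\[
\E\langle\sigma,v\rangle\lesssim\eps_N+\frac{\Phi(\bar a)}{\sqrt m}
\le8\Big(\eps_{N+6}+\frac{\Phi_{N+6}}{\sqrt m}\Big).
\]
This handles the indices greater than $6$ in the definition of $\Theta$. The
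other indices, and the term $\gamma$, are handled by the trivial bound
$\E\langle\sigma,v\rangle\le\gamma=8\eps_6$. The result holds for every sample,
and therefore for every $P$.
\end{proof}

\section{Polynomial Profiles}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $a_t\asymp F\eps_t^{2-p}$. By Lemma~\ref{lem:ent}, we may compute
$\Phi_N$ as if equality held. For $p\ne2$, the sequence is geometric, so that
$S(a)^2$ and $\Ent(a)$ are both of the order of its largest term. If $p<2$, then
$\Phi_N\asymp\gamma^{1-p/2}\sqrt{F\ln C}$, and we let $N\to\infty$. If $p>2$, then
$\Phi_N\asymp\eps_N^{1-p/2}\sqrt{F\ln C}$, and the two terms balance at
$\eps_N\asymp(F\ln(C)/m)^{1/p}$. Both announced values are at most $\gamma$,
because $\tau\ge1$.

For $p=2$, the sequence is constant. With $n=N+1$,
\[
\Phi_N\asymp\sqrt F\Big(n+\sqrt{\ln(C)\,n\ln(en)}\Big),\qquad
\eps_N=e^{\tau/2}\,2^{-N/2}\sqrt{F\ln(C)/m}.
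\]
The choice $N=\lceil2\tau\rceil$ proves the upper bound. If $N\ge\tau/2$, then
$\Phi_N/\sqrt m$ is at least of the announced order. If $N<\tau/2$, then
\[
\gamma\ge\eps_N\ge e^{\tau/4}\sqrt{F\ln(C)/m}\gtrsim\tau\sqrt{F\ln(C)/m},
\]
which is again at least of that order.
\end{proof}

\end{document}
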